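\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{A sharp correlation threshold for the Benjamini--Hochberg procedure under Lancaster bivariate distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For test statistics whose pairs follow Lancaster bivariate gamma, Poisson, negative binomial or Gaussian distributions, we find the exact power at which the average absolute correlation must decay for the Benjamini--Hochberg procedure to keep false discoveries in check. At every smaller positive power the number of rejections at a fixed threshold still obeys a strong law of large numbers, yet the false discovery proportion of the procedure can tend to $1$ almost surely at all nominal levels.
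\end{abstract}

\section{Introduction}

The procedure of Benjamini and Hochberg (BH, \cite{BH}) is the standard tool for controlling the \textit{false discovery rate} (FDR). Let $\zeta_1,\zeta_2,\ldots$ be test statistics, and let $I_0\subseteq\mathbb{N}$ index the true null hypotheses, under which $\zeta_i$ has a known law $\mu$. Put $\bar F(x)=\mu([x,\infty))$ and $p_i=\bar F(\zeta_i)$. Among the first $m$ tests, a threshold $t$ gives $R_m(t)=\#\{i\le m:p_i\le t\}$ rejections, of which $V_m(t)=\#\{i\le m:i\in I_0,\ p_i\le t\}$ are false. The BH procedure at level $q\in(0,1)$ makes
\[
\hat R_m=\max\{0\le k\le m:R_m(qk/m)\ge k\}
\]
rejections, of which $\hat V_m=V_m(q\hat R_m/m)$ are false. Its \textit{false discovery proportion} is $\mathrm{FDP}_m=\hat V_m/\max\{\hat R_m,1\}$, and $\mathrm{FDR}_m=\mathbb{E}[\mathrm{FDP}_m]$.

Let $\mu$ be a gamma, Poisson, negative binomial or Gaussian law, with orthonormal polynomials $\phi_k$. The associated \textit{Lancaster bivariate distribution} with correlation $\rho$ is
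\begin{equation}
K_\rho(dx,dy)=\mu(dx)\mu(dy)\sum_{k=0}^\infty\rho^k\phi_k(x)\phi_k(y),\label{eqK}
\end{equation}
where $0\le\rho<1$, or $|\rho|<1$ in the Gaussian case; see \cite{Koudou}. Call the null statistics \textit{pairwise Lancaster} if $(\zeta_i,\zeta_j)$ has law $K_{\rho_{ij}}$ for all distinct $i,j\in I_0$. Nothing is assumed about three or more of them. Let $\mathbf{R}_m$ be the correlation matrix of the null statistics among the first $m$, let $\Vert\mathbf{R}_m\Vert_1=\sum_{i,j}|\rho_{ij}|$, and consider the condition
\begin{equation}
m^{-2}\Vert\mathbf{R}_m\Vert_1=O(m^{-\delta}).\label{eqD}
\end{equation}
Chen and Doerge \cite{CD} (for the Gaussian law) and Chen \cite{Chen} (for the other laws, with gamma shape at most $1$) showed that (\ref{eqD}) with any $\delta>0$ yields a \textit{strong law of large numbers} (SLLN) for $m^{-1}V_m(t)$ at each fixed $t$. The BH threshold, however, is random, and it tends to $0$ when signals are sparse. We therefore ask: \textit{which $\delta$ does the BH procedure need when the statistics are only pairwise Lancaster?}

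Earlier work suggests opposite answers. When only the marginal laws are fixed, the FDR can be of order $\min\{1,q\log m\}$ \cite{Hommel,GR}. Neither conditional independence \cite{LZ} nor a law of large numbers for the p-values \cite{GF} ensures control, but in these examples the bivariate laws are by-products of the construction. For jointly Gaussian statistics the nominal level can be exceeded \cite{Dobriban,Lei}, but Wei \cite{Wei} proved that the FDR is $O(q\log(1/q))$ for every correlation matrix, and at most $2eq$ when all null hypotheses are true; see also \cite{SG}. Moreover, a pair law can be very restrictive. Zheng and Zhou \cite{ZZ}, confirming a conjecture of Newman \cite{Newman}, proved that an infinite exchangeable sequence with Gaussian pairs is jointly Gaussian.

We show that there is a critical exponent. For $\rho\in(0,1)$ define
\[
\delta_*=
\begin{cases}
\dfrac{2\sqrt\rho}{1+\sqrt\rho} & \text{if $\mu$ is gamma with shape $\alpha>0$,}\\[2mm]
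1 & \text{if $\mu$ is Poisson with mean $a>0$,}\\[1mm]
\dfrac{2}{\log(1/c)}\log\dfrac{1+\sqrt{\rho/c}}{1+\sqrt{\rho c}} & \text{if $\mu$ is negative binomial $\mathrm{NB}(\beta,c)$,}\\[3mm]
\dfrac{2\rho}{1+\rho} & \text{if $\mu$ is standard Gaussian.}
\end{cases}
\]
Here $\mathrm{NB}(\beta,c)$, with $\beta>0$ and $0<c<1$, has mass function $(1-c)^\beta c^x\Gamma(\beta+x)/(\Gamma(\beta)x!)$. Set $\ell_m=\log m/\log\log m$ in the Poisson case and $\ell_m=\log m$ otherwise.

\begin{theorem}\label{ThmMain}
Fix one of the four laws $\mu$ and $\rho\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose that the null statistics are pairwise Lancaster with $|\rho_{ij}|\le\rho$ for $i\ne j$, and that (\ref{eqD}) holds with $\delta\ge\delta_*$. The other statistics are arbitrary. Then, for all $q,\varepsilon\in(0,1)$, almost surely
\[
\hat V_m\le(q+\varepsilon)\hat R_m+m^{\varepsilon}\quad\text{for all large }m.
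\]
If $\delta>\delta_*$ and all null hypotheses are true, then also $\limsup_m\mathrm{FDR}_m\le16q$.

\item[(b)] Let $0<\delta<\delta_*$. There are $\gamma>0$ and a pairwise Lancaster sequence, with all null hypotheses true and $\rho_{ij}\in\{0,\rho\}$ for $i\neq j$, that satisfies (\ref{eqD}) and has the following property. Almost surely, for every $q\in(0,1)$,
\[
\hat V_m=\hat R_m\ge m^\gamma\quad\text{for all large }m.
\]
In particular, $\mathrm{FDP}_m\to1$ almost surely and $\mathrm{FDR}_m\to1$.

\item[(c)] Let $0<\delta<\delta_*$. There is $\gamma>0$ such that, for all large $m$ and each $q\in[(\log m)^{-2},1)$, some pairwise Lancaster vector of $m$ null statistics satisfies
\[
\mathrm{FDR}_m\ge\mathbb{P}(\hat R_m\ge m^\gamma)\ge1-\exp(-\gamma q\ell_m).
\]
The vector consists of independent exchangeable blocks of size at most $m^{1-\delta}$, and each pair within a block has law $K_\rho$.
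\end{enumerate}
\end{theorem}

Part (a) is a second moment argument of the kind used by Liu and Shao \cite{LS}. Our main contribution is the converse in (b) and (c). As in Hommel's example \cite{Hommel}, we create rare clusters of small p-values at many different thresholds. The difficulty is to do so while leaving every bivariate law exactly unchanged. We write $K_\rho$ as a mixture of product laws, insert the clusters into the components that typically produce one large statistic, and pay for the resulting extra pairs with the components that typically produce two.

The theorem has three implications. First, checking (\ref{eqD}) for some $\delta>0$, which is proposed in \cite{Chen} as a way to verify the weak dependence assumption of \cite{STS}, does not protect the BH procedure when signals are sparse or absent. The value of $\delta$ matters, and for Poisson statistics no $\delta<1$ suffices, however small $\rho$ is.

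Second, pairwise normality cannot replace joint normality in the results of \cite{BY} or \cite{Wei}. In the Gaussian case the sequence in (b) has the same bivariate laws as a jointly Gaussian sequence with nonnegative correlations, for which $\mathrm{FDR}_m\le q$ by \cite{BY}. Further, $1-\delta_*=(1-\rho)/(1+\rho)$ is the exponent that limits the number of strongly correlated neighbors of a statistic in condition (C1) of \cite{LS}. So no argument that uses only bivariate Gaussian laws can improve that exponent.

Third, for $\delta<\delta_*$ and $q\ge(\log m)^{-2}$, the worst FDR has the exact order $\min\{1,q\ell_m\}$, which is also its order under arbitrary dependence (Remark~\ref{RemUpper}). In particular, outside the Poisson case, the logarithmic correction of \cite{BY} is needed up to a constant factor.

Section~\ref{SecProof} contains the proof.

\section{Proof of Theorem \ref{ThmMain}}\label{SecProof}

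We write $C$ for a positive constant that may change from line to line. Measures are identified with their densities, and an integral over $\mathbb{N}_0=\{0,1,\ldots\}$ is a sum. For a function $u$ we write $u^{\otimes2}(x,y)=u(x)u(y)$ and $u_A=u1_A$, and $\Vert u\Vert=\int u$ when $u\ge0$.

All that we need from the four distributions is contained in the next two lemmas. We first deduce the theorem from them, and then verify them for each distribution in turn.

\begin{lemma}\label{LemTail}
For each $\eta\in(0,1)$ there is $C$ such that $K_\rho([x,\infty)^2)\le C\bar F(x)^{2-\delta_*-\eta}$ for all $x$.
\end{lemma}

In the second lemma the state space is $E=(0,\infty)$, in which case we put $\chi=0$, or $E=\mathbb{N}_0$, in which case we put $\chi=1$. Gaussian statistics are first mapped to $(0,\infty)$ by an increasing function that depends on $m$. This does not affect their p-values.

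\begin{lemma}\label{LemMix}
Let $\delta<\delta_*$ be close enough to $\delta_*$, and let $N=\lfloor m^{1-\delta}\rfloor$. There are a probability density $(\pi_n)$, with $n$ ranging over $\mathbb{N}_0$ or $\mathbb{R}$, and probability densities $f_n$ on $E$ such that
\begin{equation}
K_\rho=\int\pi_nf_n^{\otimes2}\,dn\qquad\text{and}\qquad f_{n+1}(x)\propto(x-\chi n)f_n(x).\label{eqMix}
\end{equation}
Further, there are a constant multiple $\ell$ of $\ell_m$ and constants $0<\nu_1<\nu_2$, $L\ge2$ and $\epsilon,\epsilon',\tau,\kappa>0$, with $\chi(\nu_2+3\epsilon)<1-\epsilon'$, such that the following hold for all large $m$, uniformly over
\[
s\in\mathbb{N}\cap[(1-\epsilon')\ell,\ell],\qquad n\in\mathcal{W}=\{n:|n-\nu_1\ell|\le\epsilon\ell\},\qquad|n'-\nu_2\ell|\le3\epsilon\ell.
\]
\begin{description}
\item[P1)] $\bar F(s)=m^{-I(s/\ell)+o(1)}$, where $I$ is continuous and strictly increasing with $I(1)=1$.
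\item[P2)] $\int_{\mathcal{W}}\pi_nf_n(s)\,dn\ge\bar F(s)/C$, and $f_n\ge f_n(s)/C$ on $E\cap[s,s+1)$.
\item[P3)] $Nf_n(s)\le m^{-\tau}$, \ $Nf_{n'}(s)\ge m^\tau$ \ and \ $N\pi_{n'}f_{n'}(s)^2\ge m^\tau\pi_nf_n(s)$.
\item[P4)] The function $w=f_{n'}^2/f_n$ satisfies $w(x)\le w(s)m^{-\kappa(x-s)/\ell}$ on $E\cap[s,L\ell]$.
\item[P5)] $\int_{x>L\ell}(f_n+f_{n'})\le f_n(s)/m$.
\end{description}
\end{lemma}

\subsection{Proof of part (a)}

Up to a null set, $\{p_i\le t\}=\{\zeta_i\ge x\}$ for some $x$ with $\bar F(x)\le t$. Let $\psi_k=\int_{[x,\infty)}\phi_k\,d\mu$. For distinct $i,j\in I_0$, (\ref{eqK}) gives the following tail version of the comparison inequality of \cite{Chen}:
\[
\big|\mathrm{cov}(1\{p_i\le t\},1\{p_j\le t\})\big|\le\sum_{k\ge1}|\rho_{ij}|^k\psi_k^2\le\frac{|\rho_{ij}|}{\rho}\sum_{k\ge1}\rho^k\psi_k^2\le\frac{|\rho_{ij}|}{\rho}K_\rho([x,\infty)^2).
\]
By Lemma~\ref{LemTail} and (\ref{eqD}), we obtain
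\begin{equation}
\mathbb{E}[V_m(t)]\le mt\qquad\text{and}\qquad\frac{\mathrm{var}(V_m(t))}{(mt)^2}\le\frac1{mt}+Cm^{-\delta}t^{-\delta_*-\eta}.\label{eqVar}
\end{equation}

Take $\eta=\varepsilon\delta_*/4$. Then the last bound is $O(m^{-\eta})$ for $t\ge m^{\varepsilon/2-1}$. Fix $\theta>1$ with $\theta^4q\le q+\varepsilon$, and let $m_j=\lceil\theta^j\rceil$. There are $O(j)$ points $t\in\{1,\theta^{-1},\theta^{-2},\ldots\}$ with $t\ge m_j^{\varepsilon/2-1}$. By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely $V_{m_j}(t)\le\theta m_jt$ at all these points once $j$ is large. Since $V_m(t)$ increases in both $m$ and $t$, it follows that $V_m(t)\le\theta^4mt$ for all large $m$ and all $t\in[qm^{\varepsilon-1},1]$. If $\hat R_m\ge m^\varepsilon$, the choice $t=q\hat R_m/m$ gives $\hat V_m\le(q+\varepsilon)\hat R_m$. Otherwise $\hat V_m\le m^\varepsilon$.

Now let $\delta>\delta_*$ and $I_0=\mathbb{N}$. We may assume $q\le1/4$. If $2^j\le\hat R_m<2^{j+1}$, then $V_m(q2^{j+1}/m)\ge2^j$, whereas the mean of this variable is at most $2^{j-1}$. By (\ref{eqVar}) with a small $\eta$, this has probability at most $8q2^{-j}+O(m^{-\eta})$. Summing over $0\le j\le\log_2m$ gives $\mathrm{FDR}_m\le16q+o(1)$.

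\subsection{Pair marginals of exchangeable measures}

Fix $N\ge3$. Let $\mathcal{C}$ be the set of two-dimensional marginals of finite, nonnegative, exchangeable measures on $E^N$. It is a convex cone that is closed under mixtures. Write $H\preceq H'$ if $H'-H\in\mathcal{C}$. For integrable $u\ge0$ we have $u^{\otimes2}\in\mathcal{C}$, since it is the marginal of $\Vert u\Vert^2(u/\Vert u\Vert)^{\otimes N}$.

\begin{lemma}\label{LemCone}
Let $f$ be a probability density on $E$, and let $A\subseteq E$ be measurable.
\begin{enumerate}
\item[(i)] If $N\int_{A^c}f\le1/2$, then $f_A^{\otimes2}\preceq2f^{\otimes2}$.
\item[(ii)] If $u_0\ge u_1\ge\cdots\ge u_d\ge0$ are integrable and $e_0,\ldots,e_d\in\mathbb{R}$, then
\[
\Big(\sum_je_ju_j\Big)^{\otimes2}\preceq\Big(\sum_j|e_j|\Big)\sum_j|e_j|u_j^{\otimes2}.
\]
\item[(iii)] Let $v\ge1$, and let $h\ge0$ vanish wherever $f$ does. If $h\le f$ on $A$ and $Nv\int_{A^c}(f+h^2/f)\le1/8$, then $\frac v2h_A^{\otimes2}\preceq f^{\otimes2}+vh^{\otimes2}$.
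\end{enumerate}
\end{lemma}

\begin{proof}
(i) The restrictions of $f^{\otimes N}$ to $A^N$ and to its complement are exchangeable. The former has marginal $\Vert f_A\Vert^{N-2}f_A^{\otimes2}$, and $\Vert f_A\Vert^{N-2}\ge1/2$.

(ii) The difference of the two sides is $\sum_{j<k}|e_je_k|\,(u_j-\mathrm{sgn}(e_je_k)u_k)^{\otimes2}$, and each function in parentheses is nonnegative.

(iii) For $y\in A^c$ with $f(y)>0$, put $\xi_y=vh(y)/f(y)$ and $u_y=f_A+\xi_yh_A$, so that $\Vert u_y\Vert\ge1/2$. Place $y$ in a uniformly chosen coordinate and draw the other $N-1$ coordinates independently from $u_y/\Vert u_y\Vert$. Integrate this exchangeable law against $N\Vert u_y\Vert f(y)\,dy$ over $A^c$. The pair marginal $H\in\mathcal{C}$ of the result agrees with $f^{\otimes2}+vh^{\otimes2}$ on $A\times A^c$ and on $A^c\times A$, and vanishes on $A^c\times A^c$. On $A\times A$ it equals
\[
M_0f_A^{\otimes2}+M_1(f_A\otimes h_A+h_A\otimes f_A)+M_2h_A^{\otimes2},\qquad M_k=\int_{A^c}\frac{N-2}{\Vert u_y\Vert}\,\xi_y^kf(y)\,dy.
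\]
The hypothesis and the inequality $2h\le f+h^2/f$ give $M_0\le1/4$, $M_1\le1/8$ and $M_2\le v/4$. The claim now follows from the identity
\begin{align*}
f^{\otimes2}+vh^{\otimes2}={}&H+f_{A^c}^{\otimes2}+vh_{A^c}^{\otimes2}+M_1(f_A-h_A)^{\otimes2}\\
&+(1-M_0-M_1)f_A^{\otimes2}+(v-M_1-M_2)h_A^{\otimes2},
\end{align*}
in which every term on the right lies in $\mathcal{C}$ and $v-M_1-M_2\ge v/2$.
\end{proof}

Parts (i) and (iii) use that $N$ is finite. This is how the construction escapes the rigidity theorem of \cite{ZZ}.

\subsection{Construction of the clusters}\label{SecBump}

It suffices to prove (b) and (c) for $\delta$ close to $\delta_*$, so we adopt the setting of Lemma~\ref{LemMix}. Let $m$ be large and $q\in[(\log m)^{-2},1)$. From here on, constants do not depend on $m$, $q$, $n$ or $s$. Put
\[
k_s=m\bar F(s)/q.
\]
If at least $k_s$ of the $m$ statistics are at least $s$, then $\hat R_m\ge k_s$. The next lemma supplies a bump $g_{n,s}$ that will produce such a cluster.

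\begin{lemma}\label{LemBump}
There are a constant $\gamma>0$, a set $\mathcal{S}$ of at least $\ell/C$ integers in $[(1-\epsilon')\ell,\ell]$ with $k_s\ge m^\gamma$ for $s\in\mathcal{S}$, a constant $C_1\ge1$, and functions $g_{n,s}\ge0$ for $n\in\mathcal{W}$ and $s\in\mathcal{S}$, such that $v_{n,s}=8C_1k_s/(Nf_n(s))$ satisfies
\begin{equation}
\sum_{s\in\mathcal{S}}g_{n,s}\le f_n,\qquad Nv_{n,s}\int_{x\ge s}g_{n,s}\ge8k_s,\qquad m^\tau\le v_{n,s}\le\frac1{\Vert g_{n,s}\Vert},\label{eqB1}
\end{equation}
and
\begin{equation}
\int_{\mathcal{W}}\sum_{s\in\mathcal{S}}\pi_nv_{n,s}\,g_{n,s}^{\otimes2}\,dn\preceq\tfrac12K_\rho.\label{eqB2}
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: polynomials and constants.} Fix $n\in\mathcal{W}$ and an integer $s\in[(1-\epsilon')\ell,\ell]$. Let $r=\lfloor(\nu_2-\nu_1)\ell\rfloor$ and $n'=n+r$. By (\ref{eqMix}),
\begin{equation}
Q(x)=\prod_{i=0}^{r-1}\frac{x-\chi(n+i)}{s-\chi(n+i)}\qquad\text{satisfies}\qquad Qf_n=\frac{f_n(s)}{f_{n'}(s)}f_{n'}.\label{eqQ}
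\end{equation}
The zeros of $Q$ lie at least $\ell/C$ to the left of $s$, so $\sigma=Q'(s)\in(0,C]$. For an integer $J\ge2$, to be fixed shortly, put
\[
\Delta=\frac{L\ell}{4J^2},\qquad D=\lceil\sigma\Delta\rceil,\qquad U=\frac{4DJ^2}{\sigma}\ge L\ell,
\]
and let $\lambda$ be the least odd integer that is at least $\ell/J$. With $T_k$ the $k$th Chebyshev polynomial and $y=(x-s)/(L\ell)$, define
\[
G_1(x)=T_J\Big(1-\frac{2(x-s)}U\Big)^{2D},\qquad G_2(x)=\Big(\frac{T_\lambda(y)}{\lambda y}\Big)^2,\qquad G=G_1G_2.
\]
The factor $G_1$ cancels the growth of $Q$ at $s$, and the Fej\'er-type factor $G_2$ localizes at $s$.

For large $m$ we have $\deg G\le2DJ+2\lambda\le d:=\lfloor C_0\ell/J\rfloor$, where $C_0$ does not depend on $J$. Since $\ell=O(\log m)$, we can fix $J$ so large that
\[
d\le\epsilon\ell\qquad\text{and}\qquad15^d\le m^{\tau/8}.
\]
Next let $\eta=\min\{\tau/8,\kappa L/(8J^2),1/2\}$, and choose $\epsilon''\in(0,\epsilon'/2)$ with $1-I(1-2\epsilon'')<\eta$. Let $\mathcal{S}$ be the set of integers in $[(1-2\epsilon'')\ell,(1-\epsilon'')\ell]$. By P1, there is $\gamma>0$ such that
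\[
m^\gamma\le k_s\le m^\eta\qquad\text{for }s\in\mathcal{S}.
\]

\textit{Step 2: bounds on the polynomials.} We have $|T_k(z)|\le(2|z|+1)^k$ for complex $z$. Together with the maximum principle for $G_2$, this gives
\begin{equation}
|G(x)|\le15^d\qquad\text{for complex }|x|\le2L\ell.\label{eqG}
\end{equation}
Since $|T_\lambda(\sin\vartheta)|=|\sin\lambda\vartheta|$, we have
\begin{equation}
0\le G_2(x)\le\min\Big\{1,\frac{(LJ)^2}{(x-s)^2}\Big\}\ \text{ on }[0,L\ell],\qquad G_2\ge\tfrac12\ \text{ on }[s,s+1].\label{eqG2}
\end{equation}
Also $0\le G_1\le1$ on $[s,L\ell]$. The zeros of $G_1$ are real, and the smallest is $s+U\sin^2(\pi/(4J))\ge s+\Delta$. So $QG_1$ has only real zeros, and it is log-concave between the largest zero of $Q$ and $s+\Delta$. At $s$ it equals $1$, and its derivative is $\sigma-4DJ^2/U=0$ because $T_J'(1)=J^2$. Hence $QG_1\le1$ on that interval. By (\ref{eqMix}) and (\ref{eqQ}), $Qf_n$ vanishes at the points of $E$ to the left of the interval. Therefore
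\begin{equation}
0\le QG_1f_n\le f_n\qquad\text{on }E\cap[0,s+\Delta].\label{eqDom}
\end{equation}
Finally, $QG_1$ has $O(\ell)$ zeros, all at distance at least $\ell/C$ from $[s,s+1]$. On $[s,s+1]$ we thus have $(\log QG_1)''=O(1/\ell)$ and $QG_1\ge1/2$.

\textit{Step 3: the bumps.} For $s\in\mathcal{S}$ let $A=E\cap[0,s+\Delta]$ and
\[
h=\frac1{5LJ}\,QGf_n1_{[0,L\ell]},\qquad g_{n,s}=h_A.
\]
The upper bound in (\ref{eqG2}) has sum at most $4LJ+1$ over all integers $s$. So (\ref{eqDom}) gives $\sum_sg_{n,s}\le f_n$. By Step 2 and P2, $\int_{[s,s+1)}g_{n,s}\ge f_n(s)/C_1$ for a constant $C_1\ge1$, which is the second claim in (\ref{eqB1}). By P3, $v_{n,s}\ge m^\tau$. By (\ref{eqQ}), (\ref{eqG}) and P3,
\[
v_{n,s}\Vert g_{n,s}\Vert\le\frac{8C_1k_s15^d}{Nf_{n'}(s)}\le8C_1m^{-3\tau/4}\le1.
\]
This proves (\ref{eqB1}).

\textit{Step 4: paying for $h^{\otimes2}$.} Expand $G$ in the Newton basis:
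\[
G=\sum_{j=0}^de_jP_j,\qquad P_j(x)=\prod_{i<j}\frac{x-\chi(n'+i)}{L\ell}.
\]
With $z_i=\chi(n'+i)/(L\ell)\in[0,1]$, the contour formula for divided differences and (\ref{eqG}) give
\[
|e_j|=\frac1{2\pi}\bigg|\oint_{|z|=2}\frac{G(L\ell z)\,dz}{\prod_{i\le j}(z-z_i)}\bigg|\le2\cdot15^d.
\]
Let $u_j=P_jf_{n'}1_{[0,L\ell]}/f_{n'}(s)$. Then $h=(5LJ)^{-1}f_n(s)\sum_je_ju_j$ by (\ref{eqQ}). By (\ref{eqMix}),
\[
u_j=\frac{P_j(s)}{f_{n'+j}(s)}\,f_{n'+j}1_{[0,L\ell]},\qquad0<P_j(s)\le1.
\]
Moreover $u_0\ge\cdots\ge u_d\ge0$, because $(x-\chi(n'+j))/(L\ell)\in[0,1]$ wherever $u_j(x)>0$. Apply Lemma~\ref{LemCone}(ii), and then Lemma~\ref{LemCone}(i), whose hypothesis follows from P5 and P3. We obtain
\[
h^{\otimes2}\preceq8(d+1)15^{2d}\sum_{j=0}^d\frac{f_n(s)^2}{f_{n'+j}(s)^2}\,f_{n'+j}^{\otimes2}.
\]
Multiply both sides by $\pi_nv$, where $v=2\ell^3v_{n,s}$. Since $|n'+j-\nu_2\ell|\le3\epsilon\ell$, P3 shows that the coefficient of $\pi_{n'+j}f_{n'+j}^{\otimes2}$ on the right is at most
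\[
C\ell^4\,15^{2d}k_s\,\frac{\pi_nf_n(s)}{N\pi_{n'+j}f_{n'+j}(s)^2}\le C\ell^4m^{-5\tau/8}\le1.
\]
Therefore
\begin{equation}
\pi_nvh^{\otimes2}\preceq\sum_{j=0}^d\pi_{n+r+j}f_{n+r+j}^{\otimes2}.\label{eqPay}
\end{equation}

\textit{Step 5: cutting off $h$.} On $E\cap(s+\Delta,L\ell]$ we have $Q\ge1$ and $0\le G\le1$. There, by (\ref{eqQ}) and P4,
\[
f_n+h^2/f_n\le2Q^2f_n=2f_n(s)\,w/w(s)\le2f_n(s)m^{-\kappa\Delta/\ell}\le2f_n(s)m^{-2\eta}.
\]
Beyond $L\ell$ we have $h=0$ and can use P5. Hence
\[
Nv\int_{A^c}(f_n+h^2/f_n)\le C\ell^3k_s(\ell m^{-2\eta}+m^{-1})\le C\ell^4m^{-\eta}\le1/8.
\]
Lemma~\ref{LemCone}(iii) and (\ref{eqPay}) now yield
\[
\ell^3\pi_nv_{n,s}\,g_{n,s}^{\otimes2}\preceq\pi_nf_n^{\otimes2}+\sum_{j=0}^d\pi_{n+r+j}f_{n+r+j}^{\otimes2}.
\]
The exchangeable measures behind this relation are given by explicit formulas and are measurable in $n$, so we may integrate over $\mathcal{W}$. By (\ref{eqMix}), each of the $d+2$ terms on the right has integral $\preceq K_\rho$. Summing over $s\in\mathcal{S}$ gives (\ref{eqB2}), since $|\mathcal{S}|(d+2)\ell^{-3}\le1/2$.
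\end{proof}

\subsection{Proof of parts (b) and (c)}

We begin with (c). For $n\in\mathcal{W}$ let $\xi_{n,s}$, $s\in\mathcal{S}$, be independent, with $\xi_{n,s}=v_{n,s}$ with probability $1/(v_{n,s}+1)$ and $\xi_{n,s}=-1$ otherwise. Then $\xi_{n,s}$ has mean $0$ and variance $v_{n,s}$. The random function
\[
\tilde f_n=f_n+\sum_{s\in\mathcal{S}}\xi_{n,s}\,g_{n,s}
\]
is nonnegative by (\ref{eqB1}), and $\mathbb{E}[\tilde f_n^{\otimes2}]=f_n^{\otimes2}+\sum_sv_{n,s}g_{n,s}^{\otimes2}$. By (\ref{eqMix}) and (\ref{eqB2}), the exchangeable measure
\[
\mathbb{Q}_0=\frac12\int_{\mathcal{W}}\pi_n\,\mathbb{E}\Big[\Vert\tilde f_n\Vert^2\big(\tilde f_n/\Vert\tilde f_n\Vert\big)^{\otimes N}\Big]dn
\]
has pair marginal $\preceq K_\rho$. So there is an exchangeable measure $\mathbb{Q}\ge\mathbb{Q}_0$ on $E^N$ whose pair marginal is exactly $K_\rho$. In particular, $\mathbb{Q}$ is a probability measure.

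Let $\Omega\subseteq E^N$ be the event that, for some $s\in\mathcal{S}$, at least $k_s$ coordinates are at least $s$. For given $n$ and $s$, consider the event that $\xi_{n,s}=v_{n,s}$ and all other $\xi_{n,s'}$ equal $-1$. These events are disjoint for different $s$. By (\ref{eqB1}), each has probability at least $1/(4v_{n,s})$, and on it
\[
1/2\le1-\ell m^{-\tau}\le\Vert\tilde f_n\Vert\le2\qquad\text{and}\qquad\tilde f_n\ge v_{n,s}g_{n,s}.
\]
Among $N$ independent draws from $\tilde f_n/\Vert\tilde f_n\Vert$, the number that are at least $s$ is then binomial with mean at least $4k_s\ge4$. By Chebyshev's inequality it is at least $k_s$ with probability at least $1/2$. Using P2, we conclude that
\[
\mathbb{Q}(\Omega)\ge\frac1{64}\sum_{s\in\mathcal{S}}\int_{\mathcal{W}}\frac{\pi_n}{v_{n,s}}\,dn
=\frac{qN}{512C_1m}\sum_{s\in\mathcal{S}}\frac1{\bar F(s)}\int_{\mathcal{W}}\pi_nf_n(s)\,dn\ge\frac{q\ell N}{Cm}.
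\]
Take $\lfloor m/N\rfloor$ independent blocks with law $\mathbb{Q}$, and complete them to $m$ statistics by independent draws from $\mu$. With probability at least $1-\exp(-q\ell/C)$ some block lies in $\Omega$, and then $\hat R_m\ge\min_sk_s\ge m^\gamma$. Decreasing $\gamma$ if necessary, we obtain (c).

For (b), fill the indices in $(2^j,2^{j+1}]$, for each large $j$, with the vector from (c) of length $2^j$ and level $q_j=j^{-1/2}$. Take these vectors independent, and fill the finitely many remaining indices with independent draws from $\mu$. Each row of $\mathbf{R}_m$ has at most $m^{1-\delta}$ nonzero entries, so (\ref{eqD}) holds.

The numbers $\exp(-\gamma q_j\ell_{2^j})$ are summable. Hence, almost surely, for each large $j$ there is an integer $k\ge2^{j\gamma}$ such that the $j$th vector has at least $k$ p-values not exceeding $q_jk/2^j$. If $2^{j+1}\le m<2^{j+2}$, these are among the first $m$ p-values and do not exceed $4q_jk/m$. So $\hat R_m\ge k\ge(m/4)^\gamma$ at every level $q\ge4q_j$. This proves (b), with $\gamma/2$ in place of $\gamma$.

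\begin{remark}\label{RemUpper}
Under arbitrary dependence, $\mathrm{FDR}_m\le\sum_{i\in I_0,\,i\le m}\mathbb{E}[\min\{1,q/(mp_i)\}]$. For $q\ge(\log m)^{-2}$ this is $O(q\log m)$. In the Poisson case it is $O(q\ell_m)$: a p-value has $O(\ell_m)$ possible values above $q/m$, each contributes at most $q/m$ to the expectation, and so do all smaller values together. Thus (c) is of the best possible order.
\end{remark}

\begin{remark}
Since $q_j\to0$, we still have $\mathrm{FDP}_m\to1$ almost surely if $o(m^\gamma)$ of the first $m$ statistics in (b) are replaced by arbitrary non-null statistics, or if two-sided p-values are used in the Gaussian case. Parts (b) and (c) also hold for the p-values $\mu((\zeta_i,\infty))$ of \cite{Chen}, which are no larger than ours. We have not determined the best $\gamma$ in (b).
\end{remark}

\subsection{Reduction of Lemma \ref{LemMix} to rate functions}

For each distribution we will give the representation (\ref{eqMix}), which is classical, and functions $\Pi$ and $\Phi$ such that
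\[
\pi_n=m^{-\Pi(\nu)+o(1)}\quad\text{and}\quad f_n(s)=m^{-\Phi(\nu)+o(1)}\qquad\text{whenever }n/\ell\to\nu\text{ and }s/\ell\to1.
\]
These estimates and P1 follow from Stirling's formula or the form of the Gaussian density. With $\Psi_k=\Pi+k\Phi$, we will check that
\begin{equation}
\Psi_1(\nu_1)=1\le\Psi_1(\nu_2)\qquad\text{and}\qquad\Psi_2(\nu_2)<2-\delta<\Psi_2(\nu_1).\label{eqRate}
\end{equation}
This implies $\Phi(\nu_2)<1-\delta<\Phi(\nu_1)$ and $1-\delta-\Psi_2(\nu_2)>-\Psi_1(\nu_1)$. As these inequalities are strict, P3 holds when $\tau$, $\epsilon$ and $\epsilon'$ are small. Note that (\ref{eqRate}) holds for $\delta<\delta_*$ close to $\delta_*$ whenever $\Psi_1$ and $\Psi_2$ have unique minimizers $\nu_1<\nu_2$, with minimum values $1$ and $2-\delta_*$.

For P2, write $\mu(s)$ for the density of $\mu$ at $s$. The conditional law of the index $n$, given that a statistic equals $s$, is $\pi_nf_n(s)/\mu(s)$. In each case it has mean $\nu_1\ell(1+O(\epsilon'))$ and variance $O(\ell)$. So it gives $\mathcal{W}$ mass at least $1/2$ if $\epsilon'$ is small compared with $\epsilon$. In each case also $\mu(s)\ge\bar F(s)/C$, and in the two continuous cases $(\log f_n)'$ is bounded on $[s,s+1]$. This gives P2.

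For P5, each $f_n$ below is a gamma, shifted Poisson, shifted negative binomial or lognormal density. We have $f_n(s)\ge m^{-C}$, while Chernoff's bound (on the original scale in the Gaussian case) makes the tails in P5 smaller than any given power of $m$ once $L$ is large. The constant $\kappa$ is chosen after $L$.

It remains to give the representations and to check (\ref{eqRate}), P4 and Lemma~\ref{LemTail}. Below, $(X,Y)$ has law $K_\rho$.

\subsection{The Lancaster bivariate gamma distribution}

Here $\mathbb{E}[e^{uX+u'Y}]=[(1-u)(1-u')-\rho uu']^{-\alpha}$. Comparing transforms shows that (\ref{eqMix}) holds with $\pi=\mathrm{NB}(\alpha,\rho)$ and $f_n$ the gamma density with shape $\alpha+n$ and scale $1-\rho$. The expectation $\mathbb{E}[e^{u(X+Y)}]$ is finite for $u<1/(1+\sqrt\rho)$, and $\bar F(x)=e^{-x+o(x)}$. So Markov's inequality gives Lemma~\ref{LemTail}.

Take $\ell=\log m$ and $I(u)=u$. Given $X=s$, the index is Poisson with mean $\rho s/(1-\rho)$. We have
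\[
\Pi(\nu)=\nu\log(1/\rho),\qquad\Phi(\nu)=\frac1{1-\rho}-\nu+\nu\log((1-\rho)\nu).
\]
Thus $\Psi_k$ has the unique minimizer $\nu_k=\rho^{1/k}/(1-\rho)$, with value $k(1-\rho^{1/k})/(1-\rho)$. This is $1$ for $k=1$ and $2-\delta_*$ for $k=2$, which gives (\ref{eqRate}). Finally, for $x\ge s$,
\[
(\log w)'(x)=\frac{\alpha-1+2n'-n}x-\frac1{1-\rho}\le-\frac{(1-\sqrt\rho)^2}{1-\rho}+O(\epsilon),
\]
and P4 follows.

\subsection{The Lancaster bivariate Poisson distribution}

Here $\log\mathbb{E}[u^Xu'^Y]=a(u-1)+a(u'-1)+a\rho(u-1)(u'-1)$. So (\ref{eqMix}) holds with $\pi$ Poisson with mean $a\rho$, and $f_n$ the law of $n$ plus a Poisson variable with mean $a(1-\rho)$. Lemma~\ref{LemTail} is trivial because $\delta_*=1$.

Take $\ell=\log m/\log\log m$ and $I(u)=u$. Given $X=s$, the index is binomial with parameters $(s,\rho)$. We have $\Pi(\nu)=\nu$ and $\Phi(\nu)=1-\nu$ for $0<\nu<1$. For $\delta\in(\rho,1)$, (\ref{eqRate}) therefore holds with $\nu_1=\rho$ and any $\nu_2\in(\delta,1)$. For $x\ge s$,
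\[
\frac{w(x+1)}{w(x)}=\frac{a(1-\rho)(x+1-n)}{(x+1-n')^2}\le\frac C\ell\le(\log m)^{-1/2}=m^{-1/(2\ell)},
\]
which gives P4.

\subsection{The Lancaster bivariate negative binomial distribution}

Here
\[
\mathbb{E}[u^Xu'^Y]=(1-c)^{2\beta}\big[(1-cu)(1-cu')-\rho c(1-u)(1-u')\big]^{-\beta}.
\]
With $b=c(1-\rho)/(1-\rho c)$, the bracket equals $(1-\rho c)[(1-bu)(1-bu')-\rho c(1-b)^2uu']$. So (\ref{eqMix}) holds with $\pi=\mathrm{NB}(\beta,\rho c)$ and $f_n$ the law of $n$ plus an $\mathrm{NB}(\beta+n,b)$ variable. Put $B_k=b+(1-b)(\rho c)^{1/k}$. Then
\[
B_1=c,\qquad B_2=\frac{c+\sqrt{\rho c}}{1+\sqrt{\rho c}},\qquad B_2^2=c^{2-\delta_*},
\]
and $B_2^2<B_1$ by Jensen's inequality. The expectation $\mathbb{E}[u^{X+Y}]$ is finite for $1<u<1/B_2$, and $\bar F(x)=c^{x+o(x)}$. This gives Lemma~\ref{LemTail}.

Take $\ell=\log m/\log(1/c)$ and $I(u)=u$. Given $X=s$, the index is binomial with parameters $(s,1-b/c)$. For $0<\nu<1$,
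\[
\Pi(\nu)=\frac{\nu\log(1/(\rho c))}{\log(1/c)},\qquad\Phi(\nu)=\frac1{\log(1/c)}\Big[\nu\log\frac\nu{1-b}+(1-\nu)\log\frac{1-\nu}b\Big].
\]
Thus $\Psi_k$ has the unique minimizer $\nu_k=1-b/B_k$, with value $k\log B_k/\log c$, and (\ref{eqRate}) follows. The ratio
\[
\frac{w(x+1)}{w(x)}=\frac{b(\beta+x)(x+1-n)}{(x+1-n')^2}
\]
decreases in $x\ge s$. At $x=s$ it is within $O(\epsilon)$ of $b(1-\nu_1)/(1-\nu_2)^2=B_2^2/B_1<1$. This gives P4.

\begin{remark}
The gamma--negative binomial distribution, also treated in \cite{Chen}, does not form a case of its own here. Its two marginals differ, so it cannot be the law of every pair among three statistics.
\end{remark}

\subsection{The bivariate Gaussian distribution}

Lemma~\ref{LemTail} follows from $\mathbb{P}(X+Y\ge2x)\le e^{-x^2/(1+\rho)}$ for $x\ge0$. The variables $X$ and $Y$ can be realized as independent $\mathcal{N}(W,1-\rho)$ variables given $W\sim\mathcal{N}(0,\rho)$. Take $\ell=\log m$ and $z_m=\sqrt{2\ell}$. Replace a value $z$ of the statistic by $x$, and $W$ by the index $n\in\mathbb{R}$, where
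\[
x=\ell\exp(z/z_m-1),\qquad n=\frac{z_mW}{1-\rho}.
\]
Then $f_{n+1}(x)/f_n(x)\propto e^{z/z_m}\propto x$, which gives (\ref{eqMix}). P1 holds with $I(u)=(1+\log u)^2$ for $u$ near $1$. Given the value $z$, the variable $W$ is $\mathcal{N}(\rho z,\rho(1-\rho))$.

In terms of $\omega=(1-\rho)\nu/2$, the limit of $W/z_m$, we have
\[
\Pi=\frac{\omega^2}\rho,\qquad\Phi=\frac{(1-\omega)^2}{1-\rho}.
\]
The unique minimizers of $\Psi_1$ and $\Psi_2$ are $\omega_1=\rho$ and $\omega_2=2\rho/(1+\rho)$, with values $1$ and $2/(1+\rho)=2-\delta_*$. This gives (\ref{eqRate}). Finally, for $s\le x\le L\ell$,
\[
(\log w)'(x)=-\frac1x-\frac{2\ell}{(1-\rho)x}\Big[1+\log\frac x\ell-\frac{(1-\rho)(2n'-n)}{2\ell}\Big].
\]
The bracket is at least $1-2\omega_2+\omega_1-O(\epsilon)=(1-\rho)^2/(1+\rho)-O(\epsilon)$. So P4 holds, and the proof of Theorem~\ref{ThmMain} is complete.

\end{document}
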